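# Optimal generalization despite overfitting in single-layer quantum models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum model can fit noisy data exactly and still generalize. Peters and Schuld showed this for a single-layer model of Hilbert space dimension $d$, which interpolates $n$ evenly spaced samples of a band-limited function with error $O(1/n+n/d)$. We determine the best error that such models can achieve. For a target with $n_0$ Fourier modes it is $\Theta(n_0/n+n/d^2)$, and we identify the leading constant whenever one term dominates. Benign overfitting is therefore possible exactly when $d/\sqrt n\to\infty$, which halves the number of qubits required. For random inputs, the best error of a pure-state model is instead $\Theta(n_0/n+n/d^2+d^{-2/3})$. The extra term is unavoidable for every integer-valued encoding Hamiltonian and every pure input state, and it disappears for an input state of rank two.

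## 1 Introduction

Fitting noise exactly need not prevent a model from learning the signal beneath it. In linear regression, this *benign overfitting* occurs when a few strongly weighted features carry the signal and many weakly weighted features absorb the noise [1]. For Fourier features on a grid, the absorbing features are aliases, and their number limits how harmless interpolation can be [2]. For kernels in fixed dimension, the same effect is obtained by adding a narrow spike to a smooth kernel [3]. Random inputs are harder to treat than a grid, because Gram matrices of Fourier features can be badly conditioned [4].

Peters and Schuld [5] brought these ideas to quantum machine learning. They computed the error of a single-layer model whose observable is the minimum-norm interpolant of evenly spaced data. They then gave an encoding and an input state with error $O(1/n+n/d)$. Tomasi, Anthoine and Kadri [6] later proved consistency for sums of a local and a global quantum kernel. Their theorem covers multivariate random inputs, and their fully quantum implementation uses a number of qubits polynomial in $n$. Studies of double descent [7, 8] place the interpolation threshold at the dimension of the space of features, which can be of order $d^2$. To our knowledge, the best error attainable at a given $d$ has not been determined.

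In this paper we determine it for the model class of Ref. [5]. A classical designer may choose feature weights freely, but the weights of a pure-state model must be the autocorrelation of a distribution on $d$ points. We show that this constraint costs only a constant factor on a grid, and that it costs a polynomial factor for random inputs. For fixed $n_0$ the results are as follows.

| Inputs | Input state | Error | Benign when | $d$ for error $O(1/n)$ |
|---|---|---|---|---|
| grid, Ref. [5] | pure | $O(1/n+n/d)$ | $d\gg n$ | $n^2$ |
| grid | pure | $\Theta(1/n+n/d^2)$ | $d\gg\sqrt n$ | $n$ |
| random | pure | $\Theta(1/n+n/d^2+d^{-2/3})$ | $d\gg\sqrt n$ | $n^{3/2}$ |
| random | rank two | $\Theta(1/n+n/d^2)$ | $d\gg\sqrt n$ | $n$ |

Section 2 sets up the problem and records two general lower bounds. Section 3 states the results for evenly spaced and random inputs, and then removes the dependence of the model on the target. The proofs are in the appendices.

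## 2 Interpolating quantum models in the Fourier picture

### 2.1 The learning problem

We observe $y_a=g(x_a)+\epsilon_a$ at $n$ inputs $x_a\in[0,1)$. The noise variables are independent of each other and of the inputs, with mean zero and variance $\sigma^2>0$. For odd $n_0\le n$, let $\Omega_{n_0}=\{k\in\mathbb Z:|k|<n_0/2\}$. Let $\mathcal G$ be the set of real functions with spectrum in $\Omega_{n_0}$ and $\|g\|^2\le P$, where $P>0$ and $\|\cdot\|$ is the norm of $L^2[0,1]$.

A *single-layer model* of dimension $d$ consists of a Hamiltonian $H=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with integer entries and an input state $\rho$. Its output for an observable $M$ is

$$f(x)=\mathrm{Tr}(M\rho(x)),\qquad \rho(x)=e^{i2\pi Hx}\rho\, e^{-i2\pi Hx}.$$

As in Ref. [5], $f^{opt}$ is the output for the interpolating $M$ of least Frobenius norm. Define the feature weights, the sampled modes and the kernel matrix by

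$$\nu_k=\sum_{\lambda_i-\lambda_j=k}|\rho_{ij}|^2,\qquad \mathbf e_k=(e^{i2\pi kx_a})_{a=1}^n,\qquad K=\sum_k\nu_k\mathbf e_k\mathbf e_k^\dagger .$$

Then $K_{ab}=\mathrm{Tr}(\rho(x_a)\rho(x_b))$. The optimal observable lies in the span of the $\rho(x_a)$, which gives

$$f^{opt}(x)=\sum_k\nu_k\,(\mathbf e_k^\dagger K^{-1}\mathbf y)\,e^{i2\pi kx}.\tag{1}$$

For a pure state with amplitudes $\gamma_j$ we have $|\rho_{ij}|^2=p_ip_j$, where $p_j=|\gamma_j|^2$ is the *weight* of level $j$. Equation (1) is unchanged when all weights are rescaled, so we leave them unnormalized. It is also unchanged when a level is split into degenerate copies, so a model with fewer than $d$ levels counts as a model of dimension $d$.

The generalization error, conditional on the inputs, is

$$L=\mathbb E_{\epsilon}\|f^{opt}-g\|^2=\underbrace{\sigma^2\sum_k\nu_k^2\|K^{-1}\mathbf e_k\|^2}_{\mathrm{VAR}}+\underbrace{\|\mathbb E_\epsilon f^{opt}-g\|^2}_{\mathrm{BIAS}^2}.\tag{2}$$

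We write $\bar L=\sup_{g\in\mathcal G}L$. If $K$ is singular, the model cannot interpolate arbitrary labels and we set $L=\infty$. Constants in $O(\cdot)$ are absolute in the proofs, while the rates quoted as $\Theta(\cdot)$ treat $\sigma^2$ and $P$ as fixed.

### 2.2 Two limits that hold for all inputs

Let $\ell_k=\nu_k\mathbf e_k^\dagger K^{-1}\mathbf e_k\in[0,1]$. This is the fraction of mode $k$ that survives a noiseless fit, called its learnability in Ref. [9]. Part (a) below is the parameter-counting converse of Refs. [2, 10], adapted to our setting.

**Lemma 1.** Fix any inputs and any single-layer model, and let $\Omega=\{\lambda_i-\lambda_j\}$.

(a) Every rule for choosing an interpolating observable has error at least $\sigma^2n/|\Omega|\ge\sigma^2n/d^2$, for every target.

(b) If $K$ is invertible, the minimum-norm rule satisfies
$$\bar L\ge\frac{\sigma^2}{n}\sum_k\ell_k^2+P\max_{k\in\Omega_{n_0}}(1-\ell_k)^2.\tag{3}$$

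*Proof.* (a) Interpolation and the Cauchy–Schwarz inequality give
$$n\sigma^2=\mathbb E\sum_a\epsilon_af(x_a)=\mathbb E\sum_{k\in\Omega}(\hat f_k-\hat g_k)\sum_a\epsilon_ae^{i2\pi kx_a}\le\big(\mathbb E\|f-g\|^2\big)^{1/2}\big(|\Omega|n\sigma^2\big)^{1/2}.$$

(b) Cauchy–Schwarz gives $\ell_k^2\le n\nu_k^2\|K^{-1}\mathbf e_k\|^2$, which bounds VAR from below. The noiseless fit to $e^{i2\pi kx}$ has $k$-th coefficient $\ell_k$, so its squared error is at least $(1-\ell_k)^2$. For $k\ne0$ this error is the average of the errors for $\sqrt2\cos2\pi kx$ and $\sqrt2\sin2\pi kx$, so one of these real targets has bias at least as large. ∎

Minimizing Eq. (3) over the $\ell_k$ and combining with (a), every model obeys

$$\bar L\ge\max\left\{\frac{\sigma^2n}{d^2},\ \frac{\sigma^2n_0/n}{1+\sigma^2n_0/(nP)}\right\}.\tag{4}$$

The Binary encoding used in Ref. [5] has $|\Omega|=2d-1$. No choice of state or observable can therefore improve its $n/d$ term, and the encoding itself must change.

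## 3 Optimal benign overfitting in single-layer quantum models

### 3.1 Evenly spaced inputs

Let $n$ be odd and $x_a=(a-1)/n$. A Golomb ruler is a set of integers whose nonzero differences are all distinct, so it supplies about $d^2$ frequencies. Ref. [5] considered this encoding with a uniform state and observed that it absorbs noise but loses the signal.

We keep the two-valued input state from the benign example of Ref. [5] and give its two parts different spectra. A few *heavy* levels generate exactly the band $\Omega_{n_0}$. The remaining *light* levels are placed along a Golomb ruler, but occupy only $O(\sqrt n)$ residues modulo $n$. Their differences then fill every alias class, while differences between heavy and light levels touch few classes.

**Theorem 1.** Let $n_0\le n$ be odd and $d\ge6\sqrt n$. There is a pure-state model of dimension $d$, depending only on $(n,d,n_0)$ and with eigenvalues $O(nd^2)$, such that
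$$\bar L\le\sigma^2\left(\sqrt{\frac{n_0}{n}}+\frac{81\sqrt n}{d}\right)^2+\frac{2P}{d^2}.\tag{5}$$
Moreover, fix $\sigma^2$ and $P$, and let $n_0/n\to0$ and $d/\sqrt n\to\infty$. If $d\sqrt{n_0}/n$ tends to $0$ or to $\infty$, then the infimum of $\bar L$ over pure-state models of dimension $d$ is
$$(1+o(1))\,\sigma^2\left(\frac{n_0}{n}+\frac{n}{d^2}\right).\tag{6}$$

The proof is in Appendix A. By Eq. (4), the bound (5) is optimal up to a constant factor throughout its range. When $d\gg n/\sqrt{n_0}$, the interpolating model matches the error $\sigma^2n_0/n$ of least squares on the true band, including the constant.

### 3.2 Random inputs and the cost of purity

Now let the $x_a$ be independent and uniform on $[0,1)$. There are no exact aliases, so the heavy–light differences can no longer be confined to a few classes.

A heuristic calculation shows what they cost. Take $n_0$ fixed, give the light levels total weight one, and give each heavy level weight $\delta$. The light–light modes act as a ridge penalty, which produces a squared bias of about $(n\delta^2)^{-2}$. There are also about $d$ heavy–light modes of weight $\delta/d$, which contribute variance $n\delta^2/d$. The two balance at $d^{-2/3}$. The next two theorems make this rate rigorous and show that no other pure-state design does better.

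**Theorem 2.** There are absolute constants $C_0,C$ with the following property. Let $d\ge C_0\sqrt n$ and $n_0\le n/\log^4n$.

(a) There is a pure-state model of dimension $d$, depending only on $(n,d,n_0)$, such that with probability $1-O(1/n)$ over the inputs,
$$\bar L\le C(\sigma^2+P)\left(\frac{n_0}{n}+\frac n{d^2}+d^{-2/3}\right).$$

(b) With an input state of rank two, the same statement holds without the term $d^{-2/3}$.

If $d/\sqrt{n\log n}\to\infty$, both bounds are also attained, with probability tending to one, by Hamiltonians with eigenvalues $O(n_0d^4)$.

**Theorem 3.** For every $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. For all $n_0\le n$, all $d$, and every pure-state model of dimension $d$ fixed before the inputs are drawn, with probability at least $1-\eta$,
$$\bar L\ge c_\eta\min(\sigma^2,P)\left(\frac{n_0}{n}+\frac n{d^2}+d^{-2/3}\right).$$

Appendices B and C contain the proofs. For fixed $n_0$, the optimal pure-state error passes through three regimes:

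$$\frac n{d^2}\ \ \text{for }\sqrt n\lesssim d\le n^{3/4},\qquad d^{-2/3}\ \ \text{for }n^{3/4}\le d\le n^{3/2},\qquad \frac1n\ \ \text{for }d\ge n^{3/2}.$$

The state in Theorem 2(b) is obtained by erasing the coherence between heavy and light levels. This can be done with one extra qubit that is never measured. The kernel then becomes the sum of a smooth and a spiky part, as in Refs. [3, 6]. At $d=n$, this lowers the optimal error from order $n^{-2/3}$ to order $n^{-1}$.

### 3.3 Input states that need no knowledge of the target

Ref. [5] asks whether the state can be chosen without knowing the target's bandwidth. Because our bounds are uniform in $n_0$, it is enough to let the model's band grow slowly.

**Corollary.** Let $d=d(n)$ satisfy $d/\sqrt n\to\infty$. There are pure-state models depending only on $n$ and $d$ such that:

- on the grid, $L\to0$ for every continuous periodic $g$;
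- for random inputs, $L\to0$ in probability for every $g\in L^2[0,1]$.

If $d/\sqrt n\not\to\infty$, no sequence of interpolating single-layer models has $L\to0$, for any target.

*Proof.* Take $n_0$ to be the largest odd integer below $\log n$. On the grid, use Eq. (5) for the variance and Eq. (A3) for the bias, with $g_0$ a Fejér mean of $g$. For random inputs, use Eq. (B6) and Markov's inequality. The converse is Lemma 1(a). ∎

## 4 Conclusion

Single-layer quantum models can overfit benignly on $\frac12\log_2n+\omega(1)$ qubits, and on no fewer. On a grid, pure states attain the error allowed by parameter counting. For random inputs they pay an additional $d^{-2/3}$, because the amplitudes that carry the signal interfere with those that absorb the noise.

These results concern scalar inputs, integer spectra and exact expectation values. We have not addressed circuit depth or the number of measurement shots. The bound of Theorem 3 is specific to the minimum-norm observable. For random inputs with $d=O(\sqrt{n\log n})$, our construction uses exponentially large eigenvalues, and we do not know whether this is necessary. The leading constants for random inputs, and on the grid at $d\asymp n/\sqrt{n_0}$, also remain open.

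## References

[1] P. L. Bartlett, P. M. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. PNAS 117 (2020).

[2] V. Muthukumar, K. Vodrahalli, V. Subramanian, A. Sahai. Harmless interpolation of noisy data in regression. arXiv:1903.09139.

[3] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. NeurIPS (2023).

[4] A. D. McRae, S. Karnik, M. A. Davenport, V. Muthukumar. Harmless interpolation in regression and classification with structured features. arXiv:2111.05198.

[5] E. Peters, M. Schuld. Generalization despite overfitting in quantum machine learning models. Quantum 7, 1210 (2023).

[6] J. Tomasi, S. Anthoine, H. Kadri. Benign overfitting with quantum kernels. arXiv:2503.17020.

[7] M. Kempkes et al. Double descent in quantum kernel methods. arXiv:2501.10077.

[8] K. Kamisoyama, L. Nagano, K. Terashi. Double descent in quantum kernel ridge regression. arXiv:2604.17202.

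[9] J. B. Simon, M. Dickens, D. Karkada, M. R. DeWeese. The eigenlearning framework. arXiv:2110.03922.

[10] D. Holzmüller. On the universality of the double descent peak in ridgeless regression. arXiv:2010.01851.

[11] P. Erdős, P. Turán. On a problem of Sidon in additive number theory, and on some related problems. J. London Math. Soc. 16 (1941).

[12] S. Janson. Poisson approximation for large deviations. Random Struct. Algorithms 1 (1990).

[13] R. Adamczak, A. E. Litvak, A. Pajor, N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. Constr. Approx. 34 (2011).

[14] A. S. Bandeira, A. Maillard, S. Mendelson, E. Paquette. Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press (2014).

[16] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12 (2012).

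[17] R. C. Bose, S. Chowla. Theorems in the additive theory of numbers. Comment. Math. Helv. 37 (1962).

[18] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[19] K. Zhang, J. Liu, L. Liu, L. Jiang, M.-H. Hsieh, D. Tao. The curse of random quantum data. arXiv:2408.09937.

[20] M. Kneser. Summenmengen in lokalkompakten abelschen Gruppen. Math. Z. 66 (1956).

## Appendix A. Solution for evenly spaced inputs

Auxiliary symbols are local to each appendix. Here all congruences are modulo $n$.

On the grid, $\mathbf e_k$ depends only on the residue of $k$, and distinct residues give orthogonal vectors. Hence $K$ is invertible when every residue class has positive weight. In that case $\ell_k=\nu_k/\sum_{j\equiv k}\nu_j$ and $\hat f^{opt}_k=\ell_k\,\mathbf e_k^\dagger\mathbf y/n$. With $V_r=\sum_{k\equiv r}\ell_k^2\le1$, we recover the error formula of Ref. [5] in the form

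$$\mathrm{VAR}=\frac{\sigma^2}{n}\sum_{r=0}^{n-1}V_r,\qquad \mathrm{BIAS}^2\le2\|g\|^2\max_{k\in\Omega_{n_0}}(1-\ell_k)^2\quad(g\in\mathcal G).\tag{A1}$$

### A.1 The model

We use a standard difference basis. For odd $s=2b+1$, put $q=\lceil\sqrt{b+1}\rceil$ and
$$\mathcal D_s=\{0,\dots,q-1\}\cup\{b-jq:0\le j\le b/q\}\subset[0,b].$$
Each interval $[k,k+q-1]$ with $0\le k\le b$ contains a point of the second set. Therefore $\mathcal D_s-\mathcal D_s=\Omega_s$, and $|\mathcal D_s|\le2q\le3\sqrt s$.

Let $\mathcal C=\mathcal D_{n_0}$. Let $T\subset\{0,\dots,n-1\}$ contain $\mathcal D_n$, so that
$$N(r):=\#\{(t,t')\in T^2:t-t'\equiv r\}\ge1\quad\text{for all }r.$$
Put $m=\lfloor(d-|\mathcal C|)/|T|\rfloor$, which will be positive for our choices of $T$. Choose a Golomb ruler with positive marks $s_{t,j}=O(d^2)$, indexed by $t\in T$ and $1\le j\le m$ [11]. The model has

- a heavy level $c$ of weight $1$ for each $c\in\mathcal C$;
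- a light level $t+2ns_{t,j}$ of weight $d^{-3}$ for each $(t,j)$.

### A.2 Error analysis

**Bias.** Heavy–heavy differences lie in $\Omega_{n_0}$, and they give $\nu_k\ge1$ for every $k\in\Omega_{n_0}$. All other pairs together have weight at most $d^2\cdot d^{-3}$. Thus $1-\ell_k\le1/d$ on the band, and $\mathrm{BIAS}^2\le2P/d^2$.

**Variance.** The $n_0$ residues of the band have $V_r\le1$. Let $r$ be any other residue, so that $r\not\equiv0$. Two kinds of pairs contribute to it.

Light–light pairs give $m^2N(r)$ equally weighted frequencies. These are distinct: since $|t-t'|<n$, a frequency determines the difference of the two marks, which is nonzero and so determines the pair. In addition, each representation $r\equiv\pm(t-c)$ with $t\in T$, $c\in\mathcal C$ gives $m$ distinct, equally weighted frequencies.

Consequently $(\ell_k)_{k\equiv r}$ is a convex combination of uniform probability vectors on sets of these sizes. By convexity, $V_r\le1/(m^2N(r))$ unless $r$ is one of the at most $2|\mathcal C||T|$ residues in $\pm(T-\mathcal C)$, and for those $V_r\le1/m$. Hence

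$$\mathrm{VAR}\le\sigma^2\left[\frac{n_0}{n}+\frac{2|\mathcal C||T|}{nm}+\frac1{nm^2}\sum_{r=1}^{n-1}\frac1{N(r)}\right].\tag{A2}$$

Take $T=\mathcal D_n$. Then $m\ge\lfloor d/(3\sqrt n)\rfloor-1\ge d/(9\sqrt n)$, and the bracket is at most $n_0/n+162\sqrt{n_0}/d+81n/d^2$. This proves Eq. (5).

**Other targets.** Since $V_r\le1$, Parseval's identity gives $\|f^{opt}\|^2\le\|\mathbf y\|^2/n$ for all labels. By linearity, for bounded $g$ and any real $g_0$ with spectrum in $\Omega_{n_0}$,

$$\mathrm{BIAS}\le\sqrt2\,\|g_0\|/d+2\|g-g_0\|_\infty.\tag{A3}$$

### A.3 The leading constant

The lower bound in Eq. (6) follows from Eq. (4), because one term dominates in each regime. If $d\sqrt{n_0}/n\to\infty$, the upper bound follows from Eq. (5).

Suppose that $d\sqrt{n_0}/n\to0$. Choose $\omega\to\infty$ so slowly that $\omega n/d^2\to0$ and $\omega d\sqrt{n_0}/n\to0$. Form $T'$ by keeping each residue independently with probability $\theta=\sqrt{\omega/n}$.

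For $r\not\equiv0$, let $Y_r$ count the $t$ with $t,t+r\in T'$, so that $\mathbb EY_r=\omega$. Janson's inequality [12] states that
$$\Pr(Y_r\le\mathbb EY_r-z)\le e^{-z^2/(2\Delta)},$$
where $\Delta$ sums the joint probabilities over ordered pairs of overlapping or equal sets $\{t,t+r\}$. Here $\Delta=n\theta^2+2n\theta^3\le3\omega$, so $\Pr(Y_r\le\omega-\omega^{2/3})\le e^{-\omega^{1/3}/6}$.

By the inequalities of Markov and Chebyshev, some outcome has $|T'|\sim\sqrt{\omega n}$ and only $o(n/\omega)$ residues with $Y_r\le\omega-\omega^{2/3}$. For $T=T'\cup\mathcal D_n$ we then have
$$|T|\sim\sqrt{\omega n},\qquad m\sim\frac d{\sqrt{\omega n}},\qquad\frac1n\sum_{r=1}^{n-1}\frac1{N(r)}\le\frac{1+o(1)}{\omega}.$$
The last term of Eq. (A2) is at most $(1+o(1))n/d^2$. The middle term is $O(\omega\sqrt{n_0}/d)=o(n/d^2)$, and the squared bias is also $o(n/d^2)$. This completes the proof of Theorem 1. ∎

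## Appendix B. Solution for random inputs

We may assume that $n$ is large. We may also assume $d\le n^{3/2}$, since beyond this point both rates are of order $n_0/n$. Let $v$ be the rate to be proved, namely $n_0/n+n/d^2+d^{-2/3}$ in part (a) and $n_0/n+n/d^2$ in part (b). For large $C_0$ we have $v\le1$.

### B.1 The model

Put $u=\min(n_0,\lfloor d/6\rfloor)$, $q=\lceil n_0/u\rceil$ and
$$\mathcal C=\{0,1,\dots,u-1\}\cup\{0,q,2q,\dots,2uq\}.$$
Then $u^2\ge n_0$, $q\le u$ and $n_0\le uq\le2n_0$. Hence $|\mathcal C|\le3u\le d/2$ and $\mathcal C\subset[0,4n_0]$. For $0\le k<n_0$, the interval $[k,k+u-1]$ contains at least $\lfloor u/q\rfloor\ge u^2/(4n_0)$ multiples of $q$, all in $\mathcal C$. So $k$ has at least that many representations as a difference in $\mathcal C$.

The heavy levels are the elements of $\mathcal C$, each with weight
$$\delta=u^{-1}(n_0/n)^{1/2}v^{-1/4}.$$
There are $m=\lfloor d/2\rfloor$ light levels $\lambda_j=n^{2j}$, $1\le j\le m$, each with weight $1/m$. In part (b) we set the entries of $\rho$ between heavy and light levels to zero, which leaves a state of rank two.

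Let $J=\mathcal C-\mathcal C$, so that $|J|\le9n_0$. Then

$$\nu_k\ge\frac1{4n\sqrt v}\quad(k\in\Omega_{n_0}).\tag{B1}$$

The frequencies outside $J$ are the light–light differences, of weight $1/m^2$, and in part (a) the heavy–light differences $\pm(\lambda_j-c)$, of weight $\delta/m$. Expansion in base $n^2>8n_0$ shows that all of these are distinct and lie outside $J$.

In part (a), we have $n/m^2=O(v)$, $1/d\le v^{3/2}$ and $n_0/d^2\le v^2$. These give

$$\Big(\frac{n\delta}m\Big)^2=O(\sqrt v),\qquad\frac{n|\mathcal C|\delta^2}{m}=O\Big(\frac{1/d+n_0/d^2}{\sqrt v}\Big)=O(v),\qquad|\mathcal C|\delta\le3\Big(\frac{n_0}n\Big)^{1/4}\le\frac3{\log n}.\tag{B2}$$

In both parts, therefore,

$$\max_{k\notin J}\nu_k=O(1/n),\qquad n\sum_{k\notin J}\nu_k^2=O(v).\tag{B3}$$

### B.2 Conditioning of the kernel matrix

Write $K=E\Lambda E^\dagger+R$. Here $E$ has columns $\mathbf e_k$ for $k\in J$, $\Lambda=\mathrm{diag}(\nu_k)_{k\in J}$, and $R$ collects the other modes. We claim that with probability $1-O(1/n)$,

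$$\tfrac14I\preceq R\preceq O(1)\,I,\qquad E^\dagger E\succeq\tfrac n2I.\tag{B4}$$

**Light–light modes.** Let $D=m(m-1)$ and $z_{aj}=e^{i2\pi\lambda_jx_a}$. Let $X_a\in\mathbb R^D$ list the real and imaginary parts of $\sqrt2\,z_{aj}\bar z_{al}$ for $j<l$. Then $\|X_a\|^2=D$, and the light–light part of $R$ is $G/m^2$, where $G$ is the Gram matrix of the $X_a$. We show that $\|G/D-I\|\le1/2$.

The base-$n^2$ digits of $x_a$ are independent and uniform, and $\lambda_jx_a\bmod1$ is determined to within $n^{-2}$ by digit $j+1$. We can therefore couple the $z_{aj}$ to independent uniform phases $\zeta_{aj}$ with $|z_{aj}-\zeta_{aj}|\le2\pi/n^2$. Replacing $z$ by $\zeta$ changes each entry of $G/D$ by at most $8\pi/n^2$, so it changes the matrix by at most $8\pi/n$ in operator norm.

After this replacement, the law of $X_a$ is unchanged if we multiply the $\zeta_{aj}$ by independent random signs. Given the phases, $\langle X_a,w\rangle$ for a unit vector $w$ is a quadratic form in these signs, with mean zero and variance at most $2$. Bonami's inequality [15, Theorem 9.21] bounds its $L^p$ norm by $\sqrt2(p-1)$ for $p\ge2$. Thus $\langle X_a,w\rangle$ has bounded subexponential ($\psi_1$) norm.

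We now apply Ref. [13, Theorem 3.3 and Eq. (3.9)], following its use for quadratic features in Ref. [14]. It states that for $n\le D$ independent centered vectors of length $\sqrt D$, whose unit linear forms have $\psi_1$ norm $O(1)$,
$$\|G/D-I\|=O\big(\sqrt{n/D}\,\log(eD/n)\big)$$
with probability at least $1-Ce^{-c\sqrt n}$. For large $C_0$ the right side is at most $1/4$. Undoing the replacement gives $\|G/D-I\|\le1/2$, and so $\frac14I\preceq G/m^2\preceq\frac32I$.

**Remaining modes.** For a finite set $F\subset\mathbb Z$, let $E_F$ have columns $\mathbf e_k$, $k\in F$. The matrix $E_F^\dagger E_F$ has mean $nI$ and is a sum of $n$ independent positive semidefinite matrices of norm $|F|$. The matrix Chernoff bounds [16, Theorem 1.1] give
$$\Pr(\lambda_{\min}\le n/2)\le|F|e^{-n/(8|F|)},\qquad\Pr(\lambda_{\max}\ge t)\le|F|e^{-t/|F|}\quad(t\ge e^2n).$$
The first bound with $F=J$ gives $E^\dagger E\succeq\frac n2I$. For the second, let $F$ be the heavy–light frequencies, so that $|F|=2|\mathcal C|m\le n^3$, and take $t=e^2n+4|F|\log n$. The heavy–light part of $R$ is positive semidefinite with norm at most $\delta t/m$, which is $O(1)$ by Eq. (B2). This proves Eq. (B4).

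### B.3 Error analysis

We split the fit into its strongly and weakly weighted modes, as in Ref. [1]. Assume Eq. (B4), and put
$$Z=E^\dagger R^{-1}E,\qquad W=(Z+\Lambda^{-1})^{-1}.$$
Then $WZW\preceq W$ and $\|W\|\le\|Z^{-1}\|=O(1/n)$.

Let $\alpha=K^{-1}\mathbf y$, and let $\theta=\Lambda E^\dagger\alpha$ be the vector of coefficients of $f^{opt}$ on $J$. From $R\alpha=\mathbf y-E\theta$ we get $\theta=WE^\dagger R^{-1}\mathbf y$. Using Eq. (B3) for the second estimate,

$$\|WE^\dagger R^{-1}\|^2\le4\|WZW\|=O(1/n),\qquad\sum_{k\notin J}|\hat f_k^{opt}|^2\le O(1/n)\,\alpha^\dagger R\alpha.\tag{B5}$$

**Variance.** The map $\mathbf y\mapsto\theta$ has rank at most $9n_0$, so the modes in $J$ contribute $O(\sigma^2n_0/n)$. Since $\|K^{-1}\|\le4$, Eqs. (2) and (B3) bound the contribution of the other modes by $16\sigma^2n\sum_{k\notin J}\nu_k^2=O(\sigma^2v)$.

**Bias.** For $g\in\mathcal G$, take $\mathbf y=E\hat g$. Then $\Delta:=\hat g-\theta=W\Lambda^{-1}\hat g$, and Eq. (B1) gives $\|\Lambda^{-1}\hat g\|^2\le16n^2v\|g\|^2$. Hence $\|\Delta\|^2=O(v\|g\|^2)$. Since $R\alpha=E\Delta$,
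$$\alpha^\dagger R\alpha=\Delta^\dagger Z\Delta\le\|W\|\,\|\Lambda^{-1}\hat g\|^2=O(nv\|g\|^2).$$
By Eq. (B5), the modes outside $J$ also contribute $O(v\|g\|^2)$. This proves parts (a) and (b) of Theorem 2.

**Other targets.** For arbitrary labels, $\alpha^\dagger R\alpha\le\mathbf y^\dagger K^{-1}\mathbf y\le4\|\mathbf y\|^2$, so Eq. (B5) gives $\|f^{opt}\|^2=O(\|\mathbf y\|^2/n)$. Let $g\in L^2$, and let $g_1$ be its component orthogonal to the band. By linearity,

$$L=O\Big((\sigma^2+\|g\|^2)v+\|g_1\|^2+\frac1n\sum_ag_1(x_a)^2\Big).\tag{B6}$$

The last term has expectation $\|g_1\|^2$.

### B.4 Eigenvalues of polynomial size

By Ref. [17], there are integers $s_1,\dots,s_m$ whose sums of four terms are distinct up to reordering, lying in an interval of length $O(m^4)$. Translate them into an interval $(S,2S]$ with $S=O(m^4)$, and use $\lambda_j=9n_0s_j$ as the light levels. The numbers $0$, $\pm s_j$ and $s_j-s_l$ ($j\ne l$) are distinct, so Section B.1 is unchanged. Only the bound on $G$ needs a new proof.

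The $X_a$ are independent and isotropic, with length $\sqrt D$. For such vectors, Ref. [18, Theorem 5.62] states that
$$\mathbb E\|G/D-I\|=O\Big(\sqrt{\frac{\mu\log n}D}\Big),\qquad\mu=\mathbb E\max_a\sum_{b\ne a}\frac{\langle X_a,X_b\rangle^2}D.$$
Ref. [19] makes similar use of this quantity for random quantum states.

Here $\langle X_a,X_b\rangle=|\sum_je^{i2\pi\lambda_j(x_a-x_b)}|^2-m$, and the exponential sum has eighth moment at most $24m^4$. For fixed $a$, the terms of the sum over $b$ are therefore independent, with mean $1$ and variance $O(1)$. Bounding the largest deviation by the root of the sum of squared deviations gives $\mu\le n+\sqrt{n\cdot O(n)}=O(n)$. Markov's inequality then gives $\|G/D-I\|\le1/2$ with probability $1-O(\sqrt{n\log n}/d)$. This completes the proof of Theorem 2. ∎

## Appendix C. The lower bound for pure states

The main step is to show that a widely spread set of weights always acts at least as strongly as a ridge penalty. Its kernel matrix can be nearly singular, so this does not follow from a bound on the smallest eigenvalue.

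### C.1 Widely spread weights shrink every mode

**Lemma 2.** Let $\mu$ be a symmetric, finitely supported probability distribution on $\mathbb Z$ with $\max_k\mu_k\le\beta n^{-3/2}$. With probability $1-O(\beta)$, the matrix $K_\mu=\sum_k\mu_k\mathbf e_k\mathbf e_k^\dagger$ is invertible and
$$z^\dagger K_\mu^{-1}z\le18n\quad\text{for all }z\in\mathbb C^n\text{ with }\|z\|_\infty\le1.$$

*Proof.* We may assume $\beta<1/4$. Put $N=n^{3/2}/\beta$ and
$$\phi(t)=(\sqrt{\mu_k}\,e^{i2\pi kt})_k,\qquad\varphi(t)=\sum_k\mu_ke^{i2\pi kt}.$$
The function $\varphi$ is real and even, with $\int\varphi^2\le1/N$. The matrix $K_\mu$ is the Gram matrix of the unit vectors $\phi_a=\phi(x_a)$, with entries $\xi_{ab}=\varphi(x_a-x_b)$.

Call a pair $a<b$ *close* if $|\xi_{ab}|>1/8$. This has probability at most $64/N$. Let $r_{ab}=\sqrt{2(1-|\xi_{ab}|)}$.

*Step 1: close pairs are not too close.* Consider the compact subsets of the circle
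$$A_r=\{t:\min_\pm\|\phi(t)\pm\phi(0)\|\le r\}=\{t:2(1-|\varphi(t)|)\le r^2\}.$$
Translations act unitarily on $\phi$, so $A_r+A_s\subset A_{r+s}$. Chebyshev's inequality gives $|A_1|\le4/N<1$.

The Raikov–Kneser inequality [20] states that $|A+B|\ge\min(1,|A|+|B|)$ for nonempty compact subsets of the circle. Applied repeatedly, it gives $\lfloor1/r\rfloor|A_r|\le4/N$ for $r\le1$. Therefore
$$\Pr(ab\text{ is close},\ r_{ab}\le r)\le64\min(r,1)/N\quad\text{for all }r>0.$$
Let $I_{ab}$ indicate that $ab$ is close and $r_{ab}\ge n^{-1/2}$. Integrating the last bound gives

$$\mathbb E\frac{I_{ab}}{r_{ab}^2}\le\frac{128\sqrt n}N,\qquad\mathbb E\frac{I_{ab}}{r_{ab}}\le\frac{64(1+\log n)}N.\tag{C1}$$

A union bound and Markov's inequality now show that, with probability $1-O(\beta)$, every close pair has $r_{ab}\ge n^{-1/2}$ and

$$\sum_{ab\text{ close}}r_{ab}^{-2}\le n.\tag{C2}$$

*Step 2: the other entries form a matrix of small norm.* Let $\psi=\varphi\,\mathbb 1\{|\varphi|\le1/8\}$. Let $\Psi$ have zero diagonal and off-diagonal entries $\psi(x_a-x_b)$.

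Let $Y=\sum\xi_{ab}^2\xi_{ac}^2$, summed over distinct $a,b,c$. Then $\mathbb EY\le n^3/N^2=\beta^2$, so $Y<8^{-4}$ with probability $1-O(\beta)$. On this event the close pairs are disjoint. Each diagonal entry $t$ of $\Psi^2$ also satisfies $t^2\le8^{-2}t+8^{-4}$, and hence $t\le1/32$.

The Fourier coefficients of $\psi$ satisfy $|\hat\psi_k|\le\mu_k+8\int\varphi^2\le9/N$. Expanding the square into paths and four-cycles,
$$\mathbb E\sum_{a\ne c}(\Psi^2)_{ac}^2\le n^3\Big(\int\psi^2\Big)^2+n^4\sum_k\hat\psi_k^4\le\frac{n^3}{N^2}+\frac{81n^4}{N^3}=O(\beta^2).$$
So with probability $1-O(\beta)$, the off-diagonal part of $\Psi^2$ has norm at most $1/32$. Together these bounds give $\|\Psi\|\le1/4$.

*Step 3: orthogonalize each close pair.* For a close pair define
$$\chi_{ab}=\frac{\phi_b-\xi_{ab}\phi_a}{\sqrt{1-\xi_{ab}^2}}.$$
This is a unit vector orthogonal to $\phi_a$. Since $1-\xi_{ab}^2\ge r_{ab}^2/2$, its coordinates satisfy $|\chi_{ab,k}|^2\le8/(Nr_{ab}^2)$.

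For $c\notin\{a,b\}$, averaging over $x_c$ gives $\mathbb E_{x_c}|\langle\chi_{ab},\phi_c\rangle|^2\le1/N$. Hence
$$\mathbb E\sum_{a<b}\ \sum_{c\ne a,b}I_{ab}|\langle\chi_{ab},\phi_c\rangle|^2\le64n^3/N^2=O(\beta^2).$$

For disjoint pairs $ab$ and $ce$, condition on $x_a$, $x_b$ and $x_e-x_c$, and average over $x_c$. The result is
$$\mathbb E_{x_c}|\langle\chi_{ab},\chi_{ce}\rangle|^2=\sum_k|\chi_{ab,k}|^2|\chi_{ce,k}|^2\le\frac8{N\max(r_{ab},r_{ce})^2}\le\frac8{Nr_{ab}r_{ce}}.$$
By independence and Eq. (C1), the sum of $I_{ab}I_{ce}|\langle\chi_{ab},\chi_{ce}\rangle|^2$ over disjoint pairs has expectation $O(n^4(1+\log n)^2/N^3)=O(\beta^3)$.

Now replace $\phi_b$ by $\chi_{ab}$ in every close pair, and let $\tilde K$ be the new Gram matrix. On the events of Steps 1 and 2, the block of $\tilde K-I$ indexed by unreplaced vectors is a principal submatrix of $\Psi$. By the two expectations just computed, the remaining entries have Frobenius norm at most $1/4$, outside a further event of probability $O(\beta)$. Thus $\tilde K\succeq I/2$.

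Finally, $\tilde K=UK_\mu U^T$, where $U$ is the real invertible matrix that performs the replacement. It changes $z_b$ to $(z_b-\xi_{ab}z_a)/\sqrt{1-\xi_{ab}^2}$, whose squared modulus is at most $8/r_{ab}^2$. By Eq. (C2),
$$z^\dagger K_\mu^{-1}z=(Uz)^\dagger\tilde K^{-1}(Uz)\le2(n+8n).\qquad∎$$

### C.2 Proof of Theorem 3

Equation (4) supplies the terms $n_0/n$ and $n/d^2$ for all inputs. It remains to obtain $d^{-2/3}$.

Put $u=32/\eta$. If $d\le n^{3/4}$, then $d^{-2/3}\le n/d^2$. If $n<4u$, then $d^{-2/3}\le4un_0/n$. We may therefore assume $d>n^{3/4}$ and $n\ge4u$. Let
$$v=c\,d^{-2/3}\le c\,n^{-1/2},$$
where $c>0$ will be chosen small in terms of $\eta$ alone.

Suppose, for a contradiction, that the event $\mathcal E=\{\bar L\le\min(\sigma^2,P)v\}$ has probability greater than $\eta$. Fix any $k_0\in\Omega_{n_0}$. On $\mathcal E$, the matrix $K$ is invertible and Eq. (3) gives

$$\sum_k\ell_k^2\le nv,\qquad1-\ell_{k_0}\le\sqrt v.\tag{C3}$$

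Merge degenerate levels, so that the $\lambda_j$ are distinct and $\nu_0=\sum_jp_j^2$. Let $h=\lfloor\sqrt{n/(4u)}\rfloor$, and let $J$ be a set of $h$ frequencies with the largest weights. At least $n>h$ weights are nonzero, because $K$ is invertible on $\mathcal E$. We can thus rescale the $p_j$ so that
$$\sum_{k\notin J}\nu_k=n.$$

**Step 1: small variance forces the weights to be spread out.** Let $G_{jl}=\mathbf e_j^\dagger\mathbf e_l/n$, so that $\mathbb E|G_{jl}|^2=1/n$ for $j\ne l$. Fix $k$, and put $S=J\setminus\{k\}$ and $J_k=J\cup\{k\}$. By Markov's inequality, each of the bounds
$$\|G_{SS}-I\|_F^2\le\frac{uh^2}n,\qquad\|G_{Sk}\|^2\le\frac{uh}n,\qquad\sum_{j\notin J_k}\nu_j|G_{jk}|^2\le u,\qquad\sum_{j\notin J_k}\nu_j\|G_{jS}\|^2\le uh$$
fails with probability at most $1/u$. Call $k$ *good* if all four hold, which happens with probability at least $1-\eta/8$. Note that $uh^2/n\le1/4$.

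For good $k$ we have $\|G_{SS}^{-1}\|\le2$. Let $z=(\mathbf e_k-E_SG_{SS}^{-1}G_{Sk})/n$, where $E_S$ has columns $\mathbf e_j$, $j\in S$. Then
$$\mathbf e_j^\dagger z=G_{jk}-G_{jS}G_{SS}^{-1}G_{Sk}.$$
This vanishes for $j\in S$ and lies in $[1/2,1]$ for $j=k$. Summing over all $j$,
$$z^\dagger Kz\le\nu_k+2u+8\cdot uh\cdot\frac{uh}n\le\nu_k+4u.$$
When $K$ is invertible, Cauchy–Schwarz then gives
$$\ell_k\ge\nu_k\frac{|\mathbf e_k^\dagger z|^2}{z^\dagger Kz}\ge\frac{\nu_k}{4(\nu_k+4u)}\ge\frac{\min(1,\nu_k)}{20u}.$$

By Markov's inequality, with probability at least $1-\eta/4$ the good frequencies carry at least half of $\sum_k\min(1,\nu_k)^2$. This event meets $\mathcal E$. Equation (C3) therefore yields the deterministic bound
$$\sum_k\min(1,\nu_k)^2\le nw,\qquad w:=800u^2v.$$

Let $J'=\{k:\nu_k\ge1\}$ and $h'=|J'|$. For small $c$ we have $h'\le nw<h$, so $J'\subset J$. We have shown that

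$$h'\le nw,\qquad\sum_{k\notin J'}\nu_k\ge n,\qquad\sum_{k\notin J'}\nu_k^2\le nw.\tag{C4}$$

**Step 2: small bias forces a large weight on the signal.** Let $F=\{k\ne\pm k_0:0<\nu_k\le2w\}$ and $\tau=\sum_{k\in F}\nu_k$. By Eq. (C4), the frequencies outside $J'$ with $\nu_k>2w$ have total weight at most $n/2$. Hence $\tau\ge n/2-4w\ge n/4$ for small $c$.

The distribution $\mu=\nu|_F/\tau$ is symmetric, and $\max_k\mu_k\le8w/n\le6400u^2c\,n^{-3/2}$. For small $c$, the conclusion of Lemma 2 holds with probability at least $1-\eta$, and hence at some outcome in $\mathcal E$. At that outcome,
$$\mathbf e_{k_0}^\dagger(\tau K_\mu)^{-1}\mathbf e_{k_0}\le72,\qquad K\succeq\nu_{k_0}\mathbf e_{k_0}\mathbf e_{k_0}^\dagger+\tau K_\mu.$$
The Sherman–Morrison formula gives $1-\ell_{k_0}\ge(1+72\nu_{k_0})^{-1}$. Cauchy–Schwarz gives $\nu_{k_0}\le\nu_0$. Combining these with Eq. (C3) and $v\le1/4$,

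$$\nu_0\ge\frac1{144\sqrt v}.\tag{C5}$$

**Step 3: a pure state cannot satisfy both requirements.** Order the weights so that $p_1\ge p_2\ge\cdots$. Put
$$W=\sum_{j>h'}p_j^2,\qquad\mathcal T=\{(i,j):\lambda_i-\lambda_j\notin J'\}.$$
For each $i$, at most $h'$ indices $j$ have $(i,j)\notin\mathcal T$. Therefore
$$\nu_0W\le\sum_{(i,j)\in\mathcal T}p_i^2p_j^2\le\sum_{k\notin J'}\nu_k^2\le nw.$$

At most $2h'd$ pairs in $\mathcal T$ have $\min(i,j)\le h'$. Apply Cauchy–Schwarz separately to these pairs and to the others. With Eq. (C4), this gives
$$n\le\sum_{(i,j)\in\mathcal T}p_ip_j\le\sqrt{2h'd\cdot nw}+\Big(\sum_{j>h'}p_j\Big)^2\le nw\sqrt{2d}+dW\le nw\Big(\sqrt{2d}+\frac d{\nu_0}\Big).$$
Substituting Eq. (C5), $w=800u^2v$ and $v=cd^{-2/3}$, we obtain
$$1\le800u^2\big(\sqrt2\,c\,d^{-1/6}+144\,c^{3/2}\big).$$
This is false for sufficiently small $c$, depending only on $\eta$. Hence $\Pr(\mathcal E)\le\eta$, which proves Theorem 3. ∎
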